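\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,bbm}
\usepackage[a4paper, total={6.3in, 9.2in}]{geometry}
\usepackage[title]{appendix}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\supp}{\operatorname{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Rigidity of Time-Monotone Forward Performance Processes under Defaults with Known Losses}
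\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Brownian market, the forward utilities without a martingale part, called time-monotone, form an infinite-dimensional family indexed by positive measures. This article asks what remains of that family when prices jump at finitely many unhedgeable default times. We consider unconstrained trading, $C^2$ utilities satisfying the Inada conditions, and a squared Sharpe ratio with infinite time integral. Suppose that the price impact of each default is known just before it occurs, and that the coefficients are H\"older continuous between defaults. We prove that there are only two possibilities. Either the mean-variance portfolio is never exposed to default, and the whole family survives, or the only possible initial utilities are exponential, power and logarithmic, each with a unique and explicit forward extension. The collapse occurs however small the intensity or the loss. A single default of this kind suffices if, given any preceding history, the portfolio is exposed to it with positive probability. The other defaults may then have arbitrary bounded random losses. The proof continues the optimal jump of marginal utility to a Riemann surface with at most two sheets and shows that it is constant.
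\end{abstract}

\section{Introduction}

A default moves asset prices by a jump that cannot be foreseen and, unless suitable credit derivatives are traded, cannot be hedged. Optimal investment under several such events was studied for a fixed horizon in \cite{JKP,BLY}. Chong, Dumitrescu, Liang and Ng \cite{CDLN} recently carried the problem over to forward preferences \cite{MZ09,HH}, in which the investor specifies her present utility and lets it evolve with the market. Starting from an exponential utility, they construct a forward utility from a recursive system of infinite-horizon BSDEs.

Their work leads to a prior question: \emph{which initial utilities can be used at all in a defaultable market?} The answer depends on the volatility allowed to the utility. When it may depend on wealth, very general initial data can be reached by stochastic flows \cite{EM,MM}. The benchmark is the opposite case of \emph{time-monotone} forward utilities, which have no martingale part. In Brownian markets they were classified by Berrier, Rogers and Tehranchi \cite{BRT} and by Musiela and Zariphopoulou \cite{MZ10}, using Widder's theorem. An initial utility $u_0$ is possible exactly when $h(z)=(u_0')^{-1}(e^{-z})$ satisfies
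\begin{equation}\label{eq:widder}
h'(z)=\int_\R e^{rz}\,\nu(dr),\qquad z\in\R,
\end{equation}
for a positive measure $\nu$. Point masses give the exponential, power and logarithmic utilities, which we call \emph{homothetic}.

For markets with jumps, the explicit descriptions in \cite{Z,CMM,CM,BCZ} assume a homothetic form from the outset. Mixtures of the type \eqref{eq:widder} are known to persist for predictable forward processes in conditionally complete markets \cite{A}, where the dual problem is linear. We know of no earlier classification under unhedgeable default risk, where the equation is ill-posed, fully nonlinear and nonlocal.

This article gives such a classification for defaults with known losses. Trading is unconstrained, utilities are $C^2$ and satisfy the Inada conditions, and the squared Sharpe ratio has infinite time integral. Call a default \emph{regular} if its price impact is predictable and the coefficients are H\"older continuous while it is pending. Our contributions are as follows.

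First, at any instant at which the mean-variance portfolio is exposed to a regular default, a time-monotone forward utility must be homothetic (Theorem \ref{thm:local}). No Markov structure and no bound on risk aversion is assumed. Second, suppose that for one regular default such an instant has positive probability given any preceding history. Then a time-monotone forward utility exists if and only if $u_0$ is homothetic, and it is unique (Theorem \ref{thm:main}). When all defaults are regular, this yields a dichotomy: either every measure in \eqref{eq:widder} is allowed, or only the point masses are (Corollary \ref{cor:dich}). The Brownian classification is thus destroyed by arbitrarily small default risk. On the real line, the wealth domain of \cite{CDLN}, only the exponential utility is left. Third, the rigidity persists when the utility is multiplied by a martingale independent of wealth, under the corresponding assumptions on the adjusted coefficients. It disappears when the utility may have wealth-dependent jumps (Section \ref{sec:beyond}).

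The conclusion recalls the theorem of Cass and Stiglitz \cite{CS}, but we impose no fund separation and work in one fixed market. The explicit homothetic formula is of a known type \cite{CMM,CM,BCZ}. What is new is that nothing else is possible.

The proof shows that the problem is overdetermined. After the last default the market is continuous, so \eqref{eq:widder} holds. The defaults can occur in arbitrarily quick succession and the utility does not jump, so \eqref{eq:widder} must hold at all earlier times too. Hence $h$ is an entire function while it solves a nonlinear equation. By interpolation its time derivative is entire as well. The optimal jump of marginal utility then satisfies a quadratic equation with entire coefficients, in addition to its transcendental first-order condition. The main difficulty is to show that the two are compatible only when this jump is constant (Proposition \ref{pp:function}).

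Section \ref{sec:model} describes the market. Section \ref{sec:forward} characterizes time-monotone forward utilities pathwise. Section \ref{sec:rigid} contains the classification, Section \ref{sec:beyond} treats utilities with a martingale part, and Section \ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Model Formulation}\label{sec:model}

\subsection{Market Model}
Let $(\Omega,\mathcal F,\mathbb G,\mathbb P)$ satisfy the usual conditions, with $\mathcal G_0$ trivial, and let $W$ be a $d$-dimensional $\mathbb G$-Brownian motion. Defaults occur at stopping times $T_1,\dots,T_m$, where $0=T_0<T_1<\dots<T_m<\infty$, and carry marks in a Polish space $E$. Their counting measure $N(dt,dl)$ has compensator $\lambda_t(dl)\,dt$, with $\lambda_t=0$ for $t>T_m$. Discounted prices follow
\[
dS^i_t=S^i_{t-}\Big(\mu^i_t\,dt+\sigma^i_t\,dW_t+\int_E\beta^i_t(l)\,N(dt,dl)\Big),
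\]
with predictable coefficients. As in \cite{CDLN}, the matrix $\sigma$ has full row rank, so default risk cannot be traded separately from Brownian risk. We work directly in the market filtration. Any drift produced by enlarging a default-free filtration is included in $\mu$.

With $\sigma^+=\sigma^\top(\sigma\sigma^\top)^{-1}$, put
\[
\alpha_t=\sigma_t^+\mu_t,\quad \xi_t(l)=\sigma_t^+\beta_t(l),\quad
\theta_t=\alpha_t+\int_E\xi_t(l)\,\lambda_t(dl),\quad \Theta_t=\int_0^t|\theta_s|^2ds .
\]
Thus $|\theta|$ is the Sharpe ratio, measured against Brownian risk. If $\pi$ is the vector of amounts invested and $\varphi=\sigma^\top\pi$, wealth satisfies
\begin{equation}\label{eq:X}
dX_s=\varphi_s\cdot\Big(\alpha_s\,ds+dW_s+\int_E\xi_s(l)\,N(ds,dl)\Big).
\end{equation}
The wealth domain $\D$ is either $\R$ or $(0,\infty)$. A \emph{strategy from} $(t,x)$ is a predictable, pathwise locally square-integrable $\varphi$ with values in the range of $\sigma^\top$, such that the solution of \eqref{eq:X} with $X_t=x$ and its left limits stay in $\D$. Only $\alpha$, $\xi$ and this range matter below, so the number of traded assets may change at defaults.

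The following assumption is in force throughout.

\begin{assumption}\label{ass:standing}
The processes $|\alpha|$, $\sup_l|\xi(l)|$ and $\lambda(E)$ are locally bounded. Almost surely, $\lambda_t(E)>0$ for $0<t\le T_m$, and $\Theta_\infty=\infty$.
\end{assumption}

\subsection{Known Losses and Default Exposure}
The mean-variance portfolio $\varphi=\theta$ jumps at a default by
\[
\kappa_t(l)=\theta_t\cdot\xi_t(l).
\]
The market is \emph{neutral at} $t$ if $\kappa_t(l)=0$ for $\lambda_t$-a.e.\ $l$. In particular, it is neutral after $T_m$.

\begin{definition}\label{def:regular}
The $n$-th default is \emph{regular} if, almost surely on $(T_{n-1},T_n)$,
\begin{enumerate}
\item its loss is known, that is, $\xi_t(l)=\xi_t$ does not depend on $l$;
\item the path $t\mapsto(\alpha_t,\xi_t,\lambda_t(E))$ is locally H\"older continuous, with some positive exponent.
\end{enumerate}
We then write $\kappa_t=\theta_t\cdot\xi_t$ and $\Gamma_n=\{\kappa_t\ne0\text{ for some }t\in(T_{n-1},T_n)\}$.
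\end{definition}

The first condition holds, for example, for the last of $m$ names to default when recovery rates are fixed. The second holds when the coefficients are locally Lipschitz functions of a diffusion factor. With one stock, $\kappa_t\ne0$ says that the stock jumps at default and has a nonzero expected return.

\begin{assumption}\label{ass:exposed}
There are $1\le j\le n\le m$ such that the defaults $j,\dots,n$ are regular and $\mathbb P(\Gamma_j\cup\dots\cup\Gamma_n\mid\mathcal G_{T_{j-1}})>0$ almost surely.
\end{assumption}

This assumption is used only where stated. For $j=n$ it concerns a single default. For $j=1$ the probability is unconditional.

\section{Time-Monotone Forward Utilities in Defaultable Markets}\label{sec:forward}

\subsection{Definition and Pathwise Characterization}
Let $\mathcal U$ be the set of $u\in C^2(\D)$ with $u''<0$ and $u'(\D)=(0,\infty)$. To $u\in\mathcal U$ we attach
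\[
\cR=-\frac{u'}{u''},\qquad h(z)=(u')^{-1}(e^{-z}),\qquad \Psi(z)=\sup_{x\in\D}\{e^zu(x)-x\}.
\]
Here $\cR$ is the risk tolerance, $h$ is an increasing bijection from $\R$ to $\D$, and
\[
h'=\cR\circ h,\qquad \Psi'=e^zu(h),\qquad \Psi'-\Psi=h .
\]
Let $\cW\subset\mathcal U$ be the class defined by \eqref{eq:widder}, and let $\cW_0$ be the subclass for which $\nu$ is a point mass, at $r$ say. If $\D=\R$, then $r=0$ and $\cW_0$ consists of the positive affine transforms of $-e^{-\gamma x}$, $\gamma>0$. If $\D=(0,\infty)$, then $r>0$, $\cR(x)=rx$, and $\cW_0$ consists of the power and logarithmic utilities, again up to such transforms. In both cases $\cR'=r$.

For a random field $U_t(x)$ we write $\cR_t,h_t,\Psi_t,\nu_t$ for these objects. Primes denote spatial derivatives.

\begin{definition}\label{def:forward}
An adapted random field $U$ with $U_t\in\mathcal U$ and $U_0=u_0$ is a \emph{forward utility} if, for every $(t,x)\in[0,\infty)\times\D$, the process $(U_s(X_s)-U_t(x))_{s\ge t}$ is
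\begin{enumerate}
\item a local supermartingale for every strategy from $(t,x)$ for which it is locally integrable;
\item a local martingale for some strategy from $(t,x)$, called optimal.
\end{enumerate}
It is \emph{time-monotone} if in addition
\begin{enumerate}\setcounter{enumi}{2}
\item $U,U',U''$ are jointly continuous in $(t,x)$ and $U_t(x)=u_0(x)+\int_0^t\dot U_s(x)\,ds$, where $\dot U$ is predictable, continuous in $x$, and pathwise bounded on compact sets.
\end{enumerate}
\end{definition}

Property 3 excludes both a Brownian part and jumps at the default times. The derivative $\dot U$ may depend on the whole history, including past default times and losses. Our necessity results use Property 1 only for bounded strategies whose wealth stays, after localization, in a compact subset of $\D$. They therefore also apply to definitions with true (super)martingales that admit these strategies from every $(t,x)$.

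With the convention $U_t=-\infty$ outside $\D$, define
\begin{align*}
\cK_t(x,\varphi)&=\varphi\cdot\alpha_t\,U_t'(x)+\tfrac12|\varphi|^2U_t''(x)+\int_E\big[U_t(x+\varphi\cdot\xi_t(l))-U_t(x)\big]\lambda_t(dl),\\
\cH_t(x)&=\sup_{\varphi\in\R^d}\cK_t(x,\varphi).
\end{align*}
Projecting $\varphi$ on the range of $\sigma_t^\top$ does not decrease $\cK_t$, so the supremum may be restricted to that range.

\begin{lemma}\label{lem:hjb}
Let $U$ satisfy Property 3. Then
\begin{equation}\label{eq:Hbound}
0\le\cH_t\le\tfrac12|\theta_t|^2\cR_tU_t',
\end{equation}
with equality on the right when the market is neutral at $t$. If $U$ is a forward utility, then almost surely
\begin{equation}\label{eq:hjb}
\dot U_t(x)+\cH_t(x)=0\quad\text{for a.e.\ $t$ and all }x\in\D,
\end{equation}
and consequently
\begin{equation}\label{eq:dual}
\Psi_t(z)=\Psi_s(z)-\int_s^te^z\,\cH_\tau(h_\tau(z))\,d\tau,\qquad s\le t,\ z\in\R.
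\end{equation}
Conversely, \eqref{eq:hjb} implies Property 1, and any strategy that maximizes $\cK$ along its own wealth process is then optimal.
\end{lemma}
\begin{proof} See Appendix \ref{app:hjb}. \end{proof}

\subsection{Propagation across Default Intervals}
In the rest of this section $U$ is a time-monotone forward utility, and losses may be random. The first lemma says that a closed property of the utility at a default time must already hold beforehand. We give $C(\R)$ the topology of locally uniform convergence.

\begin{lemma}\label{lem:back}
Let $\mathcal C\subset C(\R)$ be closed. If $h'_{T_n}\in\mathcal C$ almost surely, then almost surely $h_t'\in\mathcal C$ for all $t\le T_n$.
\end{lemma}
\begin{proof}
The process $(h_t')$ is adapted and continuous, hence predictable. For $n\ge1$ the compensation formula gives
\[
0=\mathbb P(h'_{T_n}\notin\mathcal C)=\mathbb E\int_{T_{n-1}}^{T_n}\mathbbm 1_{\{h'_t\notin\mathcal C\}}\lambda_t(E)\,dt .
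\]
So $h_t'\in\mathcal C$ for a.e.\ $t\in[T_{n-1},T_n]$, and for all such $t$ by continuity. Now descend on $n$.
\end{proof}

\begin{proposition}\label{pp:widder}
Almost surely, the following hold.
\begin{enumerate}
\item $U_t\in\cW$ for all $t\ge0$. The map $t\mapsto\nu_t$ is weakly continuous. Each $h_t$ is entire, and $t\mapsto h_t$ is continuous for locally uniform convergence on $\C$.
\item If the market is neutral at a.e.\ time in $[s,t]$, then
\begin{equation}\label{eq:linear}
\nu_t(dr)=e^{r(1-r)(\Theta_t-\Theta_s)/2}\,\nu_s(dr).
\end{equation}
\item If $U_s\in\cW_0$, then $U_t\in\cW_0$ for all $t\ge s$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:widder}. \end{proof}

\section{Rigidity and Classification}\label{sec:rigid}

\subsection{The Equation before a Regular Default}
Let $U$ be a time-monotone forward utility and let the $n$-th default be regular. Fix a path and a compact interval $J\subset(T_{n-1},T_n)$ on which $\kappa_t\neq0$. For $t\in J$, write $\lambda=\lambda_t(E)$, drop the time index, and set
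\[
a=\alpha\cdot\xi,\qquad b=\lambda|\xi|^2 .
\]
Then $a+b=\kappa\ne0$ and $b>0$. Consider the equation
\begin{equation}\label{eq:foc}
h(w)=h(z)+(a+bq)\,h'(z),\qquad q=e^{z-w}.
\end{equation}
For real $z$, the map $w\mapsto h(w)-be^{z-w}h'(z)$ has positive derivative and range $\R$. So \eqref{eq:foc} has a unique real solution $w_1(z)$, which is real analytic. Put $q_1=e^{z-w_1}$.

At $x=h(z)$, the vector $\varphi^*=h'(z)(\alpha+\lambda q_1\xi)$ satisfies $x+\varphi^*\cdot\xi=h(w_1)$. It is a critical point of the concave function $\cK(x,\cdot)$, hence its maximizer. Thus $q_1$ is the factor by which marginal utility jumps at default under the optimal strategy.

By Proposition \ref{pp:widder}, $\cH$ and $\cH'$ are jointly continuous on $J\times\D$. By \eqref{eq:hjb}, $U'$ is then $C^1$ in $(t,x)$, and differentiating $U_t'(h_t(z))=e^{-z}$ gives $\partial_th=\cH'/U''$. At $x=h(z)$ we have $U''=-e^{-z}/h'$ and $U'''=e^{-z}(h'+h'')/(h')^3$, so the envelope theorem yields
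\[
\partial_th=\alpha\cdot(\alpha+\lambda q_1\xi)\,h'-\tfrac12|\alpha+\lambda q_1\xi|^2(h'+h'')-\lambda(q_1-1)h' .
\]
Collecting the powers of $q_1$, we obtain
\begin{equation}\label{eq:ht}
\partial_th=\tfrac12|\alpha|^2(h'-h'')+\lambda(h'-Q)\quad\text{on }J\times\R,
\end{equation}
where
\begin{equation}\label{eq:Q}
Q=Aq_1^2+Bq_1,\qquad A=\tfrac b2(h'+h''),\qquad B=h'+ah'' .
\end{equation}
So far $Q$ is defined only on the real line.

\begin{lemma}\label{lem:entire}
For every $t$ in the interior of $J$, $Q_t$ extends to an entire function. It has finite order if $\supp\nu_s\subset[-1,0]$ for all $s$ near $t$. Every period common to the functions $h_s$, $s$ near $t$, is a period of $Q_t$.
\end{lemma}
\begin{proof} See Appendix \ref{app:entire}. \end{proof}

The next proposition is the analytic core of the article and concerns a single function $h$. Call $h$ \emph{resonant} if $2\pi ik$ is a period of $h$ for some integer $k\ge1$. In that case, let $2\pi ip$, $p>0$, generate its group of purely imaginary periods.

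\begin{proposition}\label{pp:function}
Let $h$ satisfy \eqref{eq:widder} and $h(+\infty)=+\infty$, and let $a\in\R$, $b>0$, $a+b\ne0$. Suppose that the function $Q$ in \eqref{eq:Q} extends to an entire function. Then $\nu$ is a point mass in each of the following cases:
\begin{enumerate}
\item[(i)] $h$ is not resonant and $\supp\nu\not\subset[-1,0]$;
\item[(ii)] $\supp\nu\subset[-1,0]$ and $Q$ has finite order;
\item[(iii)] $h$ is resonant and $Q$ has period $2\pi ip$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix \ref{app:function}. \end{proof}

\begin{theorem}\label{thm:local}
Under Assumption \ref{ass:standing}, let $U$ be a time-monotone forward utility and let the $n$-th default be regular. Then, almost surely, $U_t\in\cW_0$ at every $t\in(T_{n-1},T_n)$ with $\kappa_t\ne0$, and at all later times.
\end{theorem}
\begin{proof}
Suppose that $\kappa_t\ne0$ and $\nu_t$ is not a point mass. Both properties persist on a compact interval $J$ around $t$. By Lemma \ref{lem:entire} and Proposition \ref{pp:function}(i), the interior of $J$ is covered by the closed sets
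\[
J_0=\{s\in J:\supp\nu_s\subset[-1,0]\},\qquad J_k=\{s\in J:h_s\text{ has period }2\pi ik\},\quad k\ge1.
\]
By Baire's theorem, one of them contains an open interval $I$. If it is $J_0$, Lemma \ref{lem:entire} and Proposition \ref{pp:function}(ii) give a contradiction.

Suppose that $I\subset J_k$ with $k\ge1$. For $s\in I$, the measure $\nu_s$ is carried by $k^{-1}\mathbb Z\setminus\{0\}$, and its atoms are continuous in $s$. Moreover, $p_s=k/\ell_s$, where $\ell_s=\gcd\{j:\nu_s(\{j/k\})>0\}$. Choose $s_0\in I$ minimizing $\ell_s$. For $s$ near $s_0$, $\ell_s$ divides $\ell_{s_0}$, so the two are equal. Hence $Q_{s_0}$ has period $2\pi ip_{s_0}$, and Proposition \ref{pp:function}(iii) gives a contradiction.

The statement about later times is Proposition \ref{pp:widder}(3).
\end{proof}

\subsection{Classification Theorems}
Let $\chi_0(y)=1-e^{-y}$. For $r>0$, let $\chi_r(y)=\int_0^y(1+rs)^{-1/r}ds$ if $1+ry>0$, and $\chi_r(y)=-\infty$ otherwise. Define
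\begin{equation}\label{eq:Lambda}
\Lambda_t(r)=\sup_{v\in\R^d}\Big\{v\cdot\alpha_t-\tfrac12|v|^2+\int_E\chi_r(v\cdot\xi_t(l))\,\lambda_t(dl)\Big\}\in\big[0,\tfrac12|\theta_t|^2\big].
\end{equation}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:standing} and \ref{ass:exposed}, a time-monotone forward utility with initial datum $u_0\in\mathcal U$ exists if and only if $u_0\in\cW_0$. That is, $u_0$ must be exponential if $\D=\R$, and power or logarithmic if $\D=(0,\infty)$. The forward utility is then unique: with $r=\cR_0'$,
\begin{equation}\label{eq:U}
U_t(x)=u_0(x)-\cR_0(x)u_0'(x)\int_0^t\Lambda_s(r)\,e^{(1-r)\int_0^s\Lambda_\tau(r)d\tau}ds .
\end{equation}
The optimal strategy is $\varphi_t=\cR_0(X_{t-})v_t^*$, where $v_t^*$ is the unique maximizer in \eqref{eq:Lambda}.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

Without exposure, the Brownian theory of \cite{BRT,MZ10} is unchanged.

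\begin{theorem}\label{thm:neutral}
Under Assumption \ref{ass:standing}, suppose that the market is almost surely neutral at a.e.\ time. A time-monotone forward utility with initial datum $u_0\in\mathcal U$ exists if and only if $u_0\in\cW$, and it is then unique.
\end{theorem}
\begin{proof} See Appendix \ref{app:neutral}. \end{proof}

Taking $j=1$ and $n=m$ in Assumption \ref{ass:exposed}, we obtain the dichotomy.

\begin{corollary}\label{cor:dich}
Under Assumption \ref{ass:standing}, suppose that all defaults are regular. The set of initial data of time-monotone forward utilities is $\cW$ if $\mathbb P(\Gamma_1\cup\dots\cup\Gamma_m)=0$, and $\cW_0$ otherwise.
\end{corollary}

\begin{remark}
Take one stock and one default, with constant $\mu,\sigma,\lambda>0$ and a constant jump $\beta\in(-1,0]$ such that $\mu+\lambda\beta>0$. For $\beta=0$, every $u_0\in\cW$ is allowed, including those with $h(z)=\sinh z$ or $h(z)=e^{z}+e^{2z}$. For any $\beta<0$, however small, only $\cW_0$ remains.
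\end{remark}

\section{Forward Utilities with a Martingale Part}\label{sec:beyond}

\subsection{Wealth-Independent Volatility}
The utilities of \cite{CDLN} have a martingale part, which acts by a factor independent of wealth. As in the market-view criteria of \cite{MZ09}, such a factor only changes the investor's beliefs. Let $\psi$ and $k(l)>0$ be predictable, with $|\psi|$ and $\sup_lk(l)$ locally bounded, and let
\[
dK_t=K_{t-}\Big(\psi_t\cdot dW_t+\int_E(k_t(l)-1)\big(N(dt,dl)-\lambda_t(dl)dt\big)\Big),\qquad K_0=1.
\]

\begin{corollary}\label{cor:view}
Let $U$ satisfy Property 3 and let $KU$ be a forward utility. Then Theorem \ref{thm:local} and the necessity part of Theorem \ref{thm:main} hold for $U$, provided that their hypotheses hold with $\alpha$ replaced by $\alpha+\sigma^+\sigma\psi$ and $\lambda(dl)$ by $k(l)\lambda(dl)$.
\end{corollary}
\begin{proof}
By the product rule, the drift of $KU(X)$ is $K_-(\dot U+\cK)$, where $\cK$ is formed with the new coefficients. The proof of Lemma \ref{lem:hjb} gives \eqref{eq:hjb} with these coefficients. Lemma \ref{lem:back} is unchanged, and the later arguments use the forward property only through \eqref{eq:hjb}.
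\end{proof}

\subsection{Wealth-Dependent Jumps}
Non-homothetic data become possible again if the utility may jump in a wealth-dependent way, even with no Brownian part. The construction aggregates power-type utilities that share one state-price density, in the spirit of \cite{EM,MM,EHM}. Let
\[
M_t=\int_0^t\!\int_E\kappa_s(l)\big(N(ds,dl)-\lambda_s(dl)ds\big).
\]

\begin{proposition}\label{pp:jump}
Let $\nu$ be a finite measure with compact support in $\R\setminus\{0,1\}$ that charges $(0,\infty)$. Take $\D=\R$ if $\nu$ also charges $(-\infty,0)$, and $\D=(0,\infty)$ otherwise. Suppose that $1+r\kappa_t(l)>0$ for all $t$, $l$ and $r\in\supp\nu$. Then
\[
\Psi_t(z)=\int\frac{e^{rz+r(1-r)\Theta_t/2}}{r(r-1)}\,\mathcal E(rM)_t\,\nu(dr),\qquad U_t(x)=\inf_{z\in\R}e^{-z}\big(\Psi_t(z)+x\big)
\]
define a forward utility with $\nu_0=\nu$, where $\mathcal E$ is the stochastic exponential.
\end{proposition}
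\begin{proof}
The function $h_t=\Psi_t'-\Psi_t$ is an increasing bijection from $\R$ to $\D$, with $h'_t>0$. Put $\bar\kappa=\int_E\kappa\,d\lambda$. Between defaults, $\partial_t\Psi=-\frac12|\theta|^2h'-\bar\kappa\Psi'$, that is, $\partial_tU=-\frac12|\theta|^2\cR U'-\bar\kappa U$.

A default with mark $l$ replaces $\Psi$ by $\Psi+\kappa(l)\Psi'$. Evaluating the infimum at $z=h^{-1}(x)$, we see that the new utility $U^l$ satisfies
\[
U^l(y)\le(1+\kappa(l))U(x)+(y-x)U'(x),
\]
with equality at $y=x+\kappa(l)\cR(x)$. The drift of $U(X)$ is therefore at most $-U'|\varphi-\cR\theta|^2/(2\cR)$, and it vanishes for $\varphi=\cR\theta$. By It\^o's formula, $X_s=h_s(Z_s)$, with $dZ=\theta\cdot dW+\frac12d\Theta$ and $h_t(Z_t)=x$, is the wealth process of this strategy.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
When all defaults have known losses and H\"older continuous coefficients, we have classified the time-monotone forward utilities completely, under Assumption \ref{ass:standing}. Any exposure of the mean-variance portfolio reduces the Widder family to its homothetic members. An investor with another initial utility must accept a martingale part in her preferences.

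We do not know whether rigidity holds when \emph{every} default has a random loss. The jump of marginal utility then depends on the mark, and the single relation \eqref{eq:Q} no longer determines it algebraically. Portfolio constraints and merely measurable coefficients are not covered either.

\begin{appendices}

\section{Proofs of Section \ref{sec:forward}}

\subsection{Proof of Lemma \ref{lem:hjb}}\label{app:hjb}

\noindent\underline{Step 1: The Hamiltonian.}
By concavity,
\[
\cK_t(x,\varphi)\le U_t'(x)\Big(\varphi\cdot\theta_t-\frac{|\varphi|^2}{2\cR_t(x)}\Big),
\]
with equality at $\varphi=0$, and also at $\varphi=\cR_t(x)\theta_t$ in the neutral case. This proves \eqref{eq:Hbound} and its equality case. It also shows that
\begin{equation}\label{eq:phibound}
\cK_t(x,\varphi)\ge0\quad\Longrightarrow\quad|\varphi|\le2|\theta_t|\cR_t(x).
\end{equation}

Call $(x,\varphi)$ \emph{interior} if $x+\varphi\cdot\xi_t(l)$ lies in a compact subset of $\D$ for $\lambda_t$-a.e.\ $l$. Interior points form an open set on which $\cK_t$ is continuous. If $\cK_t(x,\varphi)>-\infty$ and $0<c<1$, then $(x,c\varphi)$ is interior and $\cK_t(x,c\varphi)\ge c\,\cK_t(x,\varphi)$. So $\cH_t(x)$ is a supremum over interior points with $\varphi\in\mathbb Q^d$. In particular, it is predictable and lower semicontinuous in $x$.

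If $(x_i,\varphi_i)\to(x,\varphi)$ and $\cK_t(x_i,\varphi_i)\ge0$, then $(x,c\varphi)$ is interior and
\[
c\,\cK_t(x_i,\varphi_i)\le\cK_t(x_i,c\varphi_i)\to\cK_t(x,c\varphi)\le\cH_t(x).
\]
Together with \eqref{eq:phibound}, this shows that $\cH_t$ is continuous.

\medskip\noindent\underline{Step 2: The drift.}
By the It\^o--Wentzell formula, $U_s(X_s)$ has drift $\dot U_s(X_{s-})+\cK_s(X_{s-},\varphi_s)$ whenever it is locally integrable. So \eqref{eq:hjb} implies Property 1. Along a maximizing strategy, $\cK\ge0$. By \eqref{eq:phibound} and concavity, the $\lambda_s$-integral of the absolute jump of $U(X)$ is then bounded on compact time intervals. Hence $U(X)$ is locally integrable, and it has zero drift under \eqref{eq:hjb}. This proves the converse statement.

\medskip\noindent\underline{Step 3: The inequality in \eqref{eq:hjb}.}
Let $U$ be a forward utility. Fix $v\in\mathbb Q^d$ and rationals $x$, $\varepsilon>0$ with $x-2\varepsilon\in\D$. Let $\varphi_s$ be the projection of $v$ on the range of $\sigma_s^\top$ if
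\begin{equation}\label{eq:safe}
x-2\varepsilon+v\cdot\xi_s(l)\in\D\quad\text{for $\lambda_s$-a.e.\ }l,
\end{equation}
and let $\varphi_s=0$ otherwise. For rational $t$, start from $(t,x)$ and use $\varphi$ until the next default or until wealth has moved by $\varepsilon$. Then stop trading. Call this wealth process $X^t$.

The process $U(X^t)$ is locally bounded, so its drift is nonpositive. If $s$ is not a default time and $t\uparrow s$, then $X^t_s\to x$, and eventually trading has not stopped by time $s$. Hence $\dot U_s(x)+\cK_s(x,v)\le0$ for a.e.\ $s$ at which \eqref{eq:safe} holds. By Step 1, $\dot U_s+\cH_s\le0$ on $\D$ for a.e.\ $s$.

\medskip\noindent\underline{Step 4: The equality.}
Now let $X^t$ be optimal from a rational $(t,x)$. The drift of $U(X^t)$ vanishes. By Step 3, its strategy maximizes $\cK$, and $(\dot U_s+\cH_s)(X^t_s)=0$ for a.e.\ $s>t$. By \eqref{eq:phibound}, the strategy is locally bounded, uniformly in $t$, while $X^t$ is near $x$. Since a default at the fixed time $s$ has probability zero, $X_s^t\to x$ in probability as $t\uparrow s$. Continuity in $x$ gives \eqref{eq:hjb}.

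Finally, the definition of $\Psi$ gives
\[
\int_s^t\dot U_\tau(h_s(z))\,d\tau\le e^{-z}\big(\Psi_t(z)-\Psi_s(z)\big)\le\int_s^t\dot U_\tau(h_t(z))\,d\tau .
\]
Summing over partitions with vanishing mesh, we obtain \eqref{eq:dual} by dominated convergence. \hfill$\square$

\subsection{Proof of Proposition \ref{pp:widder}}\label{app:widder}
We use three classical results.
\begin{enumerate}
\item[(a)] A positive solution of $\partial_\tau F+\frac12\partial_{yy}F=0$ on $(\tau_0,\infty)\times\R$ has the form $\int e^{ry-r^2\tau/2}\nu(dr)$ with $\nu\ge0$ \cite{W63}.
\item[(b)] If a positive solution on $(\tau_0,\tau_1)\times\R$ is continuous up to $\tau=\tau_1$, then $F(\tau,\cdot)$ is the convolution of $F(\tau_1,\cdot)$ with the centered Gaussian law of variance $\tau_1-\tau$ \cite{W44}.
\item[(c)] If Laplace transforms of positive measures converge pointwise on $\R$ to a finite limit, then the measures converge weakly and the limit is the transform of the limit measure \cite{Cu}.
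\end{enumerate}

Consider a time interval on which the market is a.e.\ neutral. There \eqref{eq:dual} reads $d\Psi_t=-\frac12(\Psi_t''-\Psi_t')\,d\Theta_t$. Thus $\Psi$ depends on time only through $\tau=\Theta_t$, and it is a classical solution of a heat equation with constant drift. It is therefore smooth in the interior, and
\[
F(\Theta_t,y)=h_t'(y-\Theta_t/2)
\]
is a positive solution of $\partial_\tau F+\frac12\partial_{yy}F=0$, continuous up to the endpoints.

\medskip\noindent\underline{Part 1.}
Apply this on $[T_m,\infty)$. Since $\Theta_\infty=\infty$, (a) and (c) give $U_t\in\cW$ for all $t\ge T_m$. By (c), Laplace transforms form a closed subset of $C(\R)$, so Lemma \ref{lem:back} gives $U_t\in\cW$ for $t\le T_m$. The continuity statements follow from (c), the bound $|h_t'(z)|\le h_t'(\Re z)$ and Vitali's theorem.

\medskip\noindent\underline{Part 2.}
There is nothing to prove if $\Theta_s=\Theta_t$. Otherwise, for $s'\le t$ with $\Theta_{s'}>\Theta_s$, (b) and Tonelli's theorem give
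\[
h'_{s'}(z)=\int e^{rz+r(r-1)(\Theta_t-\Theta_{s'})/2}\,\nu_t(dr).
\]
Uniqueness of Laplace transforms gives \eqref{eq:linear} with $s'$ in place of $s$. Let $\Theta_{s'}\downarrow\Theta_s$.

\medskip\noindent\underline{Part 3.}
Let $h_s'(z)=ce^{rz}$ and $L=|r|+2$. For $t\ge s$ and a fixed $x_0\in\D$, we have $e^zU_t(x_0)-x_0\le\Psi_t(z)\le\Psi_s(z)$. Hence $\Psi_t(z)=O(e^{L|z|})$. For $f\in C^2(\R)$, set
\begin{align*}
\mathcal Lf(z)&=f(z+1)-(1+e)f(z)+ef(z-1)\\
&=\int_0^1\!\!\int_0^1e^{1-v}(f''-f')(z-1+u+v)\,du\,dv .
\end{align*}
Since $\Psi_t''-\Psi_t'=h_t'$, the function $\mathcal L\Psi_t$ is the Laplace transform of a measure equivalent to $\nu_t$. It is $O(e^{L|z|})$, so $\supp\nu_t\subset[-L,L]$ for all $t\ge s$.

Consequently, $h_t'(z\pm1)$ and $\mathcal L\Psi_t(z)$ are comparable to $h_t'(z)$, with constants depending only on $L$. Applying $\mathcal L$ to \eqref{eq:dual} and using \eqref{eq:Hbound}, we get
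\[
h_t'(z)\le Ch_s'(z)+C\int_s^t|\theta_\tau|^2h_\tau'(z)\,d\tau .
\]
By Gr\"onwall's inequality, $h_t'(z)\le C_te^{rz}$ for all real $z$. So $\nu_t$ is a point mass at $r$. \hfill$\square$

\section{Proofs of Section \ref{sec:rigid}}

\subsection{Proof of Lemma \ref{lem:entire}}\label{app:entire}
For an entire $f$ and $\rho\ge1$, let $\|f\|_\rho=\max_{|\zeta|=\rho}|f((\zeta+\zeta^{-1})/2)|$. This is the maximum of $|f|$ over a filled ellipse, which reduces to $[-1,1]$ for $\rho=1$. Hadamard's three-circles theorem gives
\begin{equation}\label{eq:three}
\|f\|_\rho\le\|f\|_1^{1-\varepsilon}\,\|f\|_{\rho^{1/\varepsilon}}^{\varepsilon},\qquad0<\varepsilon<1.
\end{equation}

By \eqref{eq:ht}, $s\mapsto h_s$ is Lipschitz on $J$ for $\|\cdot\|_1$. It is bounded for every $\|\cdot\|_\rho$. By \eqref{eq:three} and Cauchy's estimates, $h_s,h_s',h_s''$ are H\"older continuous in $s$, uniformly on compact subsets of $\C$. For $(s,z)\in J\times[-1,1]$, the solution $w_1$ stays in a compact set, on which the $w$-derivative of $h(w)-be^{z-w}h'(z)$ is bounded below. So $q_1$ is H\"older continuous in $s$. By \eqref{eq:ht}, $s\mapsto\partial_sh_s$ is then $\eta$-H\"older for $\|\cdot\|_1$, for some $\eta>0$.

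For large $j$, consider the entire functions $\Delta_j=2^j(h_{t+2^{-j}}-h_t)$. They converge to $\partial_th_t$ on $\R$, and $\|\Delta_{j+1}-\Delta_j\|_1\le C2^{-\eta j}$. By \eqref{eq:three},
\[
\|\Delta_{j+1}-\Delta_j\|_\rho\le C\,2^{-j(\eta(1-\varepsilon)-\varepsilon)}\sup_{t\le s\le t+2^{-j}}\|h_s\|^\varepsilon_{\rho^{1/\varepsilon}} .
\]
For a fixed $\varepsilon<\eta/(1+\eta)$, the right side is summable in $j$. Hence $\Delta_j$ converges locally uniformly on $\C$ to an entire extension of $\partial_th_t$. This extension inherits every common period of the $h_s$. If $\supp\nu_s\subset[-1,0]$ near $t$, then $\|h_s\|_\rho\le Ce^{2\rho}$, so $\|\partial_th_t\|_\rho\le C\exp(2\rho^{1/\varepsilon})$ and the order is finite. Since $\lambda>0$, \eqref{eq:ht} transfers these properties to $Q_t$. \hfill$\square$

\subsection{Proof of Proposition \ref{pp:function}}\label{app:function}
Let $r_-$ and $r_+$ be the infimum and supremum of $\supp\nu$, possibly infinite. The function $\bar r=h''/h'$ is nondecreasing on $\R$, with limits $r_\pm$ at $\pm\infty$. Since $h(+\infty)=+\infty$, we have $r_+\ge0$.

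If $h$ is resonant, then $\int e^{rz}r^{-1}(e^{2\pi ipr}-1)\,\nu(dr)=0$, where the quotient equals $2\pi ip$ at $r=0$. So $\nu$ is carried by $p^{-1}\mathbb Z\setminus\{0\}$, and $r_+>0$. In particular, $h$ is not resonant in case (ii).

Put
\[
\nu_*=\nu(\{-1\}),\qquad g(z)=h(z)+\nu_*e^{-z},\qquad D(z)=\nu_*+be^zh'(z).
\]
Then $D'=2e^zA$, and $A\not\equiv0$ because $r_+\ge0$. Equation \eqref{eq:foc} and its derivative in $z$ read
\begin{align}
g(w)&=h(z)+ah'(z)+e^{-w}D(z),\label{eq:g}\\
\big(g'(w)+e^{-w}D(z)\big)\,w'&=B+2Aq.\label{eq:dg}
\end{align}

\medskip\noindent\underline{Step 1: The real solution.}
With $\delta=w_1-z=-\log q_1$, equation \eqref{eq:foc} becomes
\[
\int_0^{\delta}\frac{h'(z+s)}{h'(z)}\,ds=a+bq_1 .
\]
If $q_1>1$, the left side is negative. Hence $q_1\le\max\{1,-a/b\}$ on $\R$. If $q_1<1$, the log-convexity of $h'$ gives $\int_0^\delta e^{s\bar r(z)}ds\le a+bq_1$. This has two consequences.
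\begin{enumerate}
\item[(R1)] Since $r_+\ge0$, the function $w_1-z$ is bounded as $z\to+\infty$.
\item[(R2)] We have $\inf_\R q_1>0$ if $r_-\ge0$. The same holds if $r_-\ge-1$ and $a<1$, because then $1-q_1\le a+bq_1$ wherever $q_1<1$.
\end{enumerate}

Suppose that $q_1$ is constant. Then $\delta\ne0$, because $a+b\ne0$. Uniqueness of Laplace transforms gives $\int_0^\delta e^{rs}ds=a+bq_1$ for $\nu$-a.e.\ $r$. The left side is strictly increasing in $r$, so $\nu$ is a point mass. It therefore suffices to show that $q_1$ or $\bar r$ is constant.

\medskip\noindent\underline{Step 2: Continuation, zeros and poles.}
The function $q_1$ is a root of $Aq^2+Bq=Q$, whose coefficients are entire. It thus continues to a meromorphic function $q$ on a connected Riemann surface $\cS$. Either $\cS=\C$, or $\cS$ is a two-sheeted branched cover of the $z$-plane carrying the two distinct roots $q_1,q_2$.

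The function $w=z-\log q$ continues from $w_1$ along every path in $\cS$ that avoids the zeros and poles of $q$. Every continuation satisfies \eqref{eq:foc}, whose right side is single-valued on $\cS$. By (R1), $w$ is not constant. Hence, if a loop changes $w$ by $2\pi ik$, then $2\pi ik$ is a period of $h$.

We claim that \emph{$q$ has no zeros}. At a zero of order $k$, choose a local coordinate $s$ with $e^{-w}=s^k$. The continuations of $w$ around $s=0$ cover a right half-plane, while the right side of \eqref{eq:foc} stays bounded. This contradicts $h(+\infty)=+\infty$.

Next, suppose that $q$ has a pole of order $k$ at a point of $\cS$ over $z_0$. We claim:
\begin{enumerate}
\item[(P1)] $h$ is resonant, $k\in p\mathbb Z$, $r_-\ge-1$, and $D(z_0)=0$.
\item[(P2)] If moreover $\nu_*=0$ or $a=1$, then $\nu((-1,1])=0$.
\end{enumerate}
Choose a local coordinate with $e^w=s^k$. A loop around $s=0$ changes $w$ by $2\pi ik$, which proves the first two assertions of (P1). The continuations of $w$ cover a left half-plane, and by \eqref{eq:foc},
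\begin{equation}\label{eq:pole}
e^wh(w)=e^w\big(h(z)+ah'(z)\big)+be^zh'(z).
\end{equation}
As $w\to-\infty$ along the real axis, the right side tends to $be^{z_0}h'(z_0)$. The left side has a finite limit only if $r_-\ge-1$, and the limit is then $-\nu_*$. This proves (P1).

For (P2), note first that $B=O(A)$ near $z_0$. Indeed, $B=2A/b$ if $a=1$. If $\nu_*=0$, then $h'(z_0)=0$, so $h'=o(h'')$. It follows that $Q=Aq^2(1+o(1))$. Since $Q$ is bounded near $z_0$, we get $Aq=O(e^w)$ and $B=O(e^w)$. Also $|w'|\asymp|z-z_0|^{-1}$ and $D(z_0)=0$, so $Dw'=O(D')=O(A)$, and $e^{-w}Dw'=O(e^w)$. Now \eqref{eq:dg} gives $g'(w)w'=O(e^w)$. Thus $e^{-w}g'(w)\to0$ as $w\to-\infty$ along the real axis. But $e^{-w}g'(w)\ge\nu((-1,1])$ for $w\le0$, which proves (P2).

In conclusion, if $h$ is not resonant, then $w$ is single-valued and holomorphic on $\cS$. If $h$ is resonant, the same is true of $e^{w/p}$, extended by zero at the poles of $q$.

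\medskip\noindent\underline{Step 3: Growth.}
Assume that $r_+>0$ or $r_-<-1$. We show that, on $\cS$,
\begin{equation}\label{eq:growth}
\begin{aligned}
|w|&\le C(1+|z|)&&\text{if $h$ is not resonant},\\
\Re w&\le C(1+|z|)&&\text{if $h$ is resonant}.
\end{aligned}
\end{equation}
Let $H(\rho)=\max\{h'(\rho),h'(-\rho)\}$. Over the disc $|z|<\rho$, with $\rho\ge1$, equation \eqref{eq:foc} gives
\begin{equation}\label{eq:upper}
|h(w)|\le Ce^\rho H(\rho)\big(1+e^{-\Re w}\big).
\end{equation}
There is $\varepsilon>0$ such that, for each large $\rho$, at least one of the following holds:
\begin{enumerate}
\item[$(+)$] $\bar r\ge\varepsilon$ on $[\rho,\infty)$, and $H(\rho)\le e^{2\rho}h'(\rho)$;
\item[$(-)$] $\bar r\le-1-\varepsilon$ on $(-\infty,-\rho]$, and $H(\rho)=h'(-\rho)$.
\end{enumerate}
Indeed, $(+)$ holds if $r_-\ge-1$, and $(-)$ holds if $r_+=0$. Otherwise, choose the side on which $H(\rho)$ is attained.

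For large $\rho$ and $y\ge\rho+1$, the two alternatives give, respectively,
\begin{align*}
h(y)&\ge h'(y-1)\ge e^{\varepsilon(y-1-\rho)}h'(\rho),\\
-h(-y)&\ge h'(1-y)\ge e^{(1+\varepsilon)(y-1-\rho)}h'(-\rho).
\end{align*}
Compare these with \eqref{eq:upper}. There is $C_1$, independent of $\rho$, such that over $|z|<\rho$ the value $w=\pm y$ is impossible for $y\ge C_1\rho$. In the resonant case this holds modulo $2\pi ip$.

Take $f=\pm w$ and $L=C_1\rho$ in the non-resonant case, and $f=e^{\pm w/p}$ and $L=e^{C_1\rho/p}$ in the resonant case. Under $(-)$ there are no poles, by (P1), so $f$ is always holomorphic. Over the disc it omits $[L,\infty)$. Hence $\Re(L-f)^{1/4}$ is harmonic and at least $|L-f|^{1/4}/\sqrt2$. Its sum over the sheets is a positive harmonic function on the disc. Harnack's inequality gives $|f|\le C(L+1)$ over $|z|\le\rho/2$.

This proves \eqref{eq:growth}, except in the resonant case under $(-)$. There we have shown that $\Re w+C\rho$ is a positive harmonic function over $|z|<\rho/2$. A second use of Harnack's inequality bounds $\Re w$ by $C'\rho$ over $|z|\le\rho/4$.

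\medskip\noindent\underline{Step 4: Cases (i) and (ii).}
Here $w$ is holomorphic on $\cS$. Suppose that $\cS$ has two sheets, with values $w_1,w_2$. Then $s_1=w_1+w_2$ and $s_2=w_1w_2$ are entire. Write $s^*(z)=\overline{s(\bar z)}$. Since $w_1$ is real on $\R$, conjugating $w_1^2-s_1w_1+s_2=0$ gives $(s_1-s_1^*)w_1=s_2-s_2^*$.

If $s_1\not\equiv s_1^*$, then $w$ is a function of $z$ alone. If $s_1\equiv s_1^*$, then $w_2$ is a real solution of \eqref{eq:foc} on $\R$, and uniqueness gives $w_2=w_1$. Both conclusions contradict $q_1\not\equiv q_2$. So $\cS=\C$ and $w$ is entire.

In case (i), $w$ is affine by \eqref{eq:growth}. In case (ii), $A$, $B$ and $Q$ have finite order. The identity $(2Aq+B)^2=B^2+4AQ$ shows that the entire function $q=e^{z-w}$ has finite order, so $w$ is a polynomial. In both cases (R1) forces $w-z$ to be constant.

\medskip\noindent\underline{Step 5: Case (iii), reduction to Laurent polynomials.}
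Put $\zeta=e^{z/p}$. An entire function of exponential type with period $2\pi ip$ is a Laurent polynomial in $\zeta$. If it is also bounded for real $z$, it is constant.

Translation by $2\pi ip$ preserves $A$, $B$ and $Q$, so it permutes the roots. There are two possibilities.
\begin{enumerate}
\item[(I)] $\cS=\C$ and $q$ has period $2\pi ip$.
\item[(II)] $\cS$ has two sheets, or $\cS=\C$ and $q_2=q(\cdot+2\pi ip)\not\equiv q$ is the other root.
\end{enumerate}
In the last situation, $w(\cdot+2\pi ip)-2\pi ip$ also solves \eqref{eq:foc}. Thus in (II), Steps 2 and 3 apply to both roots. Since $1/q=e^{w-z}$ is holomorphic, \eqref{eq:growth} shows that $1/q$ is a Laurent polynomial in (I). In (II), so are $1/q_1+1/q_2=B/Q$ and $1/(q_1q_2)=-A/Q$.

We first settle (II) with $a\ne1$. In this case
\begin{equation}\label{eq:trace}
q_1+q_2=-\frac2b\,\frac{1+a\bar r}{1+\bar r}
\end{equation}
is a nonconstant M\"obius function of $\bar r$.
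\begin{itemize}
\item If $r_-<-1$, then $\bar r=-1$ at some real point. One of the roots has a pole there, contrary to (P1).
\item If $r_-=-1$, then $\nu_*>0$, because the support is discrete. Let $z\to-\infty$ in $\R$. Since $q_1$ is bounded, \eqref{eq:trace} gives $|q_2|\to\infty$. Apply \eqref{eq:pole} with $e^w=e^z/q_2$. The left side tends to $-\nu_*$ and the right side to $b\nu_*$, which is impossible.
\item If $r_->-1$, then by (P1) a root can have a pole only where $h'=0$. There $\bar r=\infty$ and \eqref{eq:trace} is finite. So $q_1+q_2$ is entire. It is rational in $\zeta$, hence a Laurent polynomial. By \eqref{eq:trace} it is bounded on $\R$, so it is constant. Therefore $\bar r$ is constant, as required.
\end{itemize}

\medskip\noindent\underline{Step 6: Case (iii), conclusion.}
It remains to treat (I), and (II) with $a=1$. In the latter case $q_1+q_2=-2/b$. Define the Laurent polynomial
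\[
P=\frac1{q_1}\ \text{ in (I)},\qquad P=-\frac1{q_1q_2}=\frac1{q_1(q_1+2/b)}\ \text{ in (II)}.
\]
It is positive on $\R$. By (R1), it is a polynomial in $1/\zeta$ with nonzero constant term. If $P$ is constant, so is $q_1$. We assume that it is not and derive a contradiction.

The multiplicity of a zero of $P$ is the sum of the orders of the poles of the roots over that point. By (P1), it is a multiple of $p$. So $P$ has degree $pk$ in $1/\zeta$ for some integer $k\ge1$. As $z\to-\infty$ in $\R$, it follows that
\begin{equation}\label{eq:asym}
q_1\sim ce^{kz},\qquad w_1=(1-k)z-\log c+o(1),
\end{equation}
for some $c>0$. Since a pole exists, $r_-\ge-1$. If $\nu_*=0$, then (P2) gives $r_->0$, and \eqref{eq:asym} contradicts (R2). So $\nu_*>0$, and (R2) gives $a\ge1$.

Let $r_*$ be the smallest point of $\supp\nu$ above $-1$. As $z\to-\infty$, we have $A\asymp e^{r_*z}$ and $D\to(1+b)\nu_*$, and $e^{-w_1}$ is bounded.

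\smallskip
\emph{Suppose that $a>1$}, so that we are in (I). By \eqref{eq:g}, $g(w_1)\sim(a-1)\nu_*e^{-z}$ as $z\to-\infty$. Hence $w_1\to+\infty$ and $k\ge2$. Since $y^{-1}\log g(y)\to r_+$ as $y\to+\infty$, \eqref{eq:asym} gives $r_+=1/(k-1)\le1$.

In particular, $A$ is a Laurent polynomial. The function $Aq=A/P=QP-B$ is rational in $\zeta$ and entire, so it is a Laurent polynomial too. It is comparable to $e^{r_+z}$ at $+\infty$ and to $e^{(r_*+k)z}$ at $-\infty$. Therefore $r_*+k\le r_+\le1$. This contradicts $r_*>-1$ and $k\ge2$.

\smallskip
\emph{Suppose that $a=1$.} By (P2), $r_*>1$. Hence $h+h'=g+g'$ is bounded as $z\to-\infty$, and so is $g(w_1)$, by \eqref{eq:g}. Thus $k=1$, and $w_1$ has a finite limit. The factor multiplying $w'$ in \eqref{eq:dg} then has a positive limit, and $B=2A/b$. Consequently,
\begin{equation}\label{eq:small}
w_1'=O(e^{r_*z})\quad\text{as }z\to-\infty .
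\end{equation}

On the other hand, $P$ has degree $p$, and each of its zeros has multiplicity at least $p$. So $p$ is a positive integer and $P=c_0(1+c_1/\zeta)^p$. Positivity on $\R$ gives $c_0,c_1>0$. In (I), $w_1=z+\log P$. In (II), $w_1=z+\log P+\log(q_1+2/b)$, and $q_1$ is increasing because $P$ is decreasing. In both cases
\[
w_1'\ge1+\frac{P'}{P}=\frac{e^{z/p}}{e^{z/p}+c_1}.
\]
Since $1/p\le1<r_*$, this contradicts \eqref{eq:small}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\noindent\underline{Necessity.}
Let $U$ be a time-monotone forward utility and put $\Gamma=\Gamma_j\cup\dots\cup\Gamma_n$. The set $\{z\mapsto ce^{rz}:c\ge0,\ r\in\R\}$ is closed in $C(\R)$. By Theorem \ref{thm:local}, on $\Gamma$ there is therefore a first time $\tau\in[T_{j-1},T_n]$ with $U_\tau\in\cW_0$. By the same theorem, the market is neutral on $(T_{j-1},\tau)$, except possibly at default times. So \eqref{eq:linear} gives $U_{T_{j-1}}\in\cW_0$ on $\Gamma$.

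The event $\{U_{T_{j-1}}\notin\cW_0\}$ belongs to $\mathcal G_{T_{j-1}}$ and meets $\Gamma$ in a null set. By Assumption \ref{ass:exposed}, it is null. Lemma \ref{lem:back} and Proposition \ref{pp:widder}(3) now show that, almost surely, $U_t\in\cW_0$ for all $t\ge0$. In particular, $u_0\in\cW_0$.

\medskip\noindent\underline{Uniqueness.}
Write $r_t=\cR_t'$. Then $U_t(x+\cR_t(x)y)-U_t(x)=\cR_t(x)U_t'(x)\chi_{r_t}(y)$. Substituting $\varphi=\cR_t(x)v$ gives
\begin{equation}\label{eq:Hhom}
\cH_t=\Lambda_t(r_t)\,\cR_tU_t' .
\end{equation}
We have $(\cR_tU_t')'=(r_t-1)U_t'$. Differentiating the integrated form of \eqref{eq:hjb} in $x$ and solving the resulting linear equation, we get
\[
U_t'(x)=u_0'(x)\exp\Big(\int_0^t(1-r_s)\Lambda_s(r_s)\,ds\Big).
\]
The exponential factor does not depend on $x$. So $\cR_t=\cR_0$ and $r_t=r$. Now \eqref{eq:hjb} and \eqref{eq:Hhom} give \eqref{eq:U}.

\medskip\noindent\underline{Existence.}
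The field \eqref{eq:U} satisfies Property 3 and, by \eqref{eq:Hhom}, equation \eqref{eq:hjb}. For $r>0$, temporarily redefine $\chi_r(-1/r)$ as the limit from the right. The objective in \eqref{eq:Lambda} is then upper semicontinuous, strictly concave and coercive. It has a unique maximizer $v_t^*$, which is predictable and satisfies $|v_t^*|\le2|\theta_t|$.

If $\{l:1+rv_t^*\cdot\xi_t(l)=0\}$ had positive $\lambda_t$-measure, the derivative of the objective along $cv_t^*$ would tend to $-\infty$ as $c\uparrow1$, contradicting maximality. Hence $1+rv_t^*\cdot\xi_t(l)>0$ for $\lambda_t$-a.e.\ $l$, and $v_t^*$ maximizes the original objective. With $\varphi=\cR_0(X_-)v^*$, equation \eqref{eq:X} is linear and its solution stays in $\D$. Lemma \ref{lem:hjb} completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:neutral}}\label{app:neutral}
Necessity is Proposition \ref{pp:widder}(1). The initial datum determines $\nu_t$ by \eqref{eq:linear}, and then $\Psi_t$ by \eqref{eq:dual}. This proves uniqueness.

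For existence we follow \cite{BRT,MZ10}. Given $u_0\in\cW$, define $\nu_t$ by \eqref{eq:linear} with $s=0$, and put
\[
\Psi_t(z)=\Psi_0(z)-\frac12\int_0^t\!\int_\R e^{rz}\,\nu_s(dr)\,d\Theta_s,\qquad h_t=\Psi_t'-\Psi_t .
\]
Then $h_t'(z)=\int e^{rz}\nu_t(dr)$. We check that $h_t$ has range $\D$. If $\D=(0,\infty)$, then $h_t(z)=\int r^{-1}e^{rz}\nu_t(dr)$, with $\nu_t$ carried by $(0,\infty)$. If $\D=\R$, the integrals of $h_t'$ over both half-lines remain infinite, because the density in \eqref{eq:linear} is positive and continuous.

Thus $U_t(x)=\inf_ze^{-z}(\Psi_t(z)+x)$ satisfies Property 3, and $\dot U=-\frac12|\theta|^2\cR U'=-\cH$. Neutrality gives $\theta\cdot\alpha=|\theta|^2$. By It\^o's formula, $X_s=h_s(Z_s)$, with $dZ=\theta\cdot dW+\frac12d\Theta$ and $h_t(Z_t)=x$, solves \eqref{eq:X} for the maximizer $\varphi=\cR(X)\theta$. Lemma \ref{lem:hjb} applies. \hfill$\square$

\end{appendices}
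\end{document}
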